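# Shallow-Probe Gradient Descent for Safe Online Convex Optimization: Minimax Regret $T^{3/5}$ for Any Fixed Number of Noisy Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study safe online convex optimization. A learner faces adversarial convex losses and must satisfy $m$ unknown convex constraints in every round. It sees only noisy values and noisy subgradients of the constraints at the points it plays. Regret $O(\sqrt T)$ is known when this feedback is exact. We show that with noise, and for every fixed $m$, the dimension-free minimax regret is $T^{3/5}$ up to logarithmic factors. Given a starting point with margin $\alpha$, our algorithm is safe in all rounds and has regret $\tilde O(m^{2/5}T^{3/5}/\alpha^2)$, with high probability. It certifies each new point by probing a small part of the segments that lead to earlier points. This overestimates the constraint by a Bregman divergence, and a delayed gradient term creates the negative regret that pays for the excess. The matching lower bound holds for one smooth constraint and linear losses fixed in advance.

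## 1 Introduction

Online convex optimization (OCO) describes a learner that commits to a point and then pays an arbitrary convex loss (Zinkevich, 2003). The classical theory assumes that the feasible set is known. In many applications it is defined by physical limits that can only be measured by operating the system. Safe OCO asks for low regret against the best feasible point, while every played point is itself feasible.

**Noisy constraints.** Consider an operator who adjusts many set-points of a plant as prices and demand change. The temperature must stay below a limit at all times. It is a fixed, nonlinear function of the set-points, and the sensors give only a noisy reading of its value and its local sensitivity. The changing costs keep pushing the operator toward settings that have not been measured.

**Known guarantees.** With exact values and subgradients of a convex constraint, Hutchinson and Alizadeh (2025) obtain regret $O(\sqrt T)$ and no violation. With i.i.d. random constraints, Yu et al. (2017) obtain regret $O(\sqrt T)$, but bound only the signed sum of the constraint values. With noisy *linear* constraints, Hutchinson et al. (2024) obtain regret $\tilde O(\sqrt T)$ and no violation, using confidence sets whose size depends on the dimension. These results leave open what safety costs under noisy nonlinear constraints. We know of no published algorithm for this case with adversarial losses, and of no published lower bound above $\sqrt T$.

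**Our approach.** Certifying a point to accuracy $\varepsilon$ from its own readings takes about $\varepsilon^{-2}$ rounds, and by then the learner may have to move. It can instead link a new point $y$ to an old point $y'$ by averaging subgradients along the segment between them. This is expensive, because points near $y'$ may now have high loss.

We sample only the $1/\beta$ fraction of the segment that is next to $y$. By convexity the result is still an upper bound on $g(y)-g(y')$, and its excess is at most $\beta$ times the Bregman divergence $D(y,y')$. We then add a multiple of $\beta(\nabla g(y)-\nabla g(y'))$ to the gradient update. This subtracts the same divergence from the regret, at the price of amplifying the noise by $\beta$.

Suppose values are averaged over $\tau$ rounds. The value noise then costs about $T/\sqrt\tau$, the amplified gradient noise about $\beta\sqrt T$, and the probes about $\sqrt{T\tau}/\beta^3$. All three equal $T^{3/5}$ at $\beta=T^{1/10}$ and $\tau=T^{4/5}$.

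**Contributions.**

- We give an efficient algorithm that, with high probability, never violates a constraint and has regret $\tilde O(m^{2/5}T^{3/5}/\alpha^2)$ (Theorems 9 and 10). The bound does not depend on the dimension, needs no smoothness, and holds against adaptive adversaries.
- We prove that every safe algorithm has worst-case expected regret $\Omega(T^{3/5}/\log^{1/10}T)$, already for one smooth constraint (Theorem 11). The minimax exponent is therefore $3/5$ for every fixed $m$ (Corollary 12).

### 1.1 Related Work

OCO with long-term constraints was introduced by Mahdavi et al. (2012). Sinha and Vaze (2024) treat adversarial constraints, and Aggarwal (2026) treats time-varying constraints with noisy values. These works measure cumulative violation. For unknown linear constraints and no violation, Chaudhary and Kalathil (2022) gave regret $\tilde O(T^{2/3})$, which Hutchinson et al. (2024) improved. Safe optimization with noisy nonlinear constraints has been studied for a fixed objective and smooth functions (Usmanova et al., 2024; Usmanova and Levy, 2025). The closest work is that of Hutchinson and Alizadeh (2025), whose setting is essentially ours with $m=1$ and no noise.

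Several of our tools have precedents. Playing a radially shrunk copy of the iterate follows the gauge reduction of Mhammedi (2022). Our penalty depends only on the current estimates and is analyzed by per-round complementary slackness, as in the rectified extraction lemma of Pandit et al. (2026) for contextual bandits. Cutkosky et al. (2023) estimate a function difference by a gradient at a random point of a segment. Dyadic decompositions limit error accumulation in continual counting (Dwork et al., 2010). Gradient differences appear in optimistic methods (Rakhlin and Sridharan, 2013), and Joulani et al. (2020) exploit the Bregman terms that linearization usually discards. The new step here is to amplify those terms so that they pay for one-sided, shallow probes.

## 2 Problem Setup

**Protocol.** Let $\mathcal X\subset\mathbb R^d$ be a known compact convex set of Euclidean diameter at most $1$. The constraints $g_1,\dots,g_m:\mathcal X\to\mathbb R$ are convex and unknown, and $\nabla g_c$ denotes a fixed choice of subgradient. Let $T\ge\max\{m,2\}$. In each round $t=1,\dots,T$:

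1. the learner plays $x_t\in\mathcal X$;
2. the adversary, who sees the past and $x_t$, picks a convex loss $f_t$ and reveals a subgradient $a_t$ at $x_t$ with $\|a_t\|\le1$;
3. for each constraint $c$, the learner receives a reading $(o_{t,c},v_{t,c})\in\mathbb R\times\mathbb R^d$.

**Performance measures.** Let $\mathcal K=\{x\in\mathcal X:\max_c g_c(x)\le0\}$. A run is *safe* if $x_t\in\mathcal K$ for all $t$. The regret is
$$\mathrm{Reg}(T)=\sup_{u\in\mathcal K}\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big).$$

**Assumption 1 (Noisy first-order feedback).** We have $|o_{t,c}|\le1$ and $\|v_{t,c}\|\le1$. Given everything before step 3, their means are $g_c(x_t)$ and $\nabla g_c(x_t)$.

In particular, each $g_c$ is $1$-Lipschitz and $|g_c|\le1$.

**Assumption 2 (Safe start).** We have $0\in\mathcal X$ and $\max_cg_c(0)\le-\alpha$ for a known $\alpha\in(0,1]$.

**Parameters.** Fix a failure probability $\zeta\in(0,1)$. Let $\beta\ge1$ be the largest power of two with $\beta^{10}\le T/m$, and set
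$$\varepsilon=\beta^{-4},\quad \tau=\beta^8,\quad L=\Big\lceil\log_2\frac{20mT^3}{\alpha\zeta}\Big\rceil,\quad \Lambda=\frac{2L}\alpha,\quad h=\Lambda L^2\beta^6,\quad \eta=\frac1{16h}.$$
A *lag* is a number $n\in\{1,2,4,\dots\}$ with $n<T$. Sums over $n$ always range over lags. There are at most $L-1$ lags, and $L\ge4$.

## 3 The Algorithm

The algorithm runs in *stages* of at most $L$ rounds. It keeps an iterate $w\in\mathcal X$, which may be infeasible, and plays a shrunk copy of $w$ that it can certify.

### 3.1 Levels and ledgers

The shrinkage at level $i\ge0$ is
$$\delta_i=\min\big\{1,\ \varepsilon\big((1+\alpha/2)^i-1\big)\big\}.$$
Let $I$ be the first level with $\delta_I=1$, and put $\gamma_i=\delta_i-\delta_{i-1}$. Then
$$\gamma_i\le\tfrac\alpha2(\delta_i+\varepsilon)\le\alpha,\qquad I-1\le 3\ln(2T)/\alpha. \tag{1}$$

Each pair $(i,c)$ with $1\le i<I$ and $c\le m$ has its own *ledger*, a list of records numbered $k=1,2,\dots$. When one ledger is under discussion we drop its indices and write $g=g_c$ and $\delta=\delta_i$. Record $k$ contains:

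- the iterate $w_k$ at the time of the record, and the played point $y_k=(1-\delta)w_k$;
- the reading $(o_k,v_k)$ of $g$ at $y_k$;
- a *certificate* $V_k$, which is meant to be an upper bound on $g(y_k)$.

We set $V_0=1$ and $w_k=y_k=0$ for $k\le0$. We write $\Delta_{k,n}=\|w_k-w_{k-n}\|$.

A ledger at level $i$ with $k\ge0$ records *passes* at $w$ if
$$V_k+\|w-w_k\|\le-\gamma_i .$$
Level $i<I$ is *clear* if all its $m$ ledgers pass. Level $I$ is always clear.

### 3.2 Shallow probes and certificates

Let $D(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle\ge0$ be the Bregman divergence of $g$.

**Lemma 3 (Shallow probe).** Let $y,y'\in\mathcal X$ and $\theta\in(0,1]$, and let $U$ be uniform on $[0,1]$. Then
$$0\le\mathbb E\big\langle\nabla g\big(y+U\theta(y'-y)\big),\,y-y'\big\rangle-\big(g(y)-g(y')\big)\le\Big(\frac1\theta-1\Big)D(y,y').$$

The proof is in Appendix A. For lags $n<\min\{k,\tau\}$, define
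$$b_{k,n}=\min\Big\{\beta-1,\ \frac{k-n}{nL}\Big\},\qquad \theta_{k,n}=\frac1{1+b_{k,n}},\qquad q_n=\min\Big\{1,\frac{\beta^2}{\sqrt n}\Big\}.$$
For all other lags, $b_{k,n}=0$.

When it makes record $k$, the learner does the following for each lag $n<\min\{k,\tau\}$, using fresh randomness. With probability $q_n$ it plays the *probe* $y_k+U\theta_{k,n}(y_{k-n}-y_k)$, reads a noisy subgradient $v$ of $g$, and sets
$$Z_{k,n}=\langle v,y_k-y_{k-n}\rangle/q_n.$$
Otherwise it sets $Z_{k,n}=0$.

The certificate combines these estimates through an identity. For any sequence $(r_s)$ and any power of two $N$,
$$r_k=\frac1N\sum_{k-N<s\le k}r_s+\sum_{n<N}\frac1{2n}\sum_{k-n<s\le k}(r_s-r_{s-n}). \tag{2}$$
Indeed, the term for $n$ is the average of the last $n$ entries minus the average of the last $2n$, so the sum telescopes.

Let $\tau_k$ be the largest power of two that is at most $\min\{k,\tau\}$. We set
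$$V_k=\frac1{\tau_k}\sum_{k-\tau_k<s\le k}o_s+\sum_{n<\tau_k}\frac1{2n}\sum_{k-n<s\le k}Z_{s,n}+W_k, \tag{3}$$
where the confidence width is
$$W_k=\sqrt{2L/\tau_k}+\varepsilon L^2+\sum_{n<\tau_k}\frac{\beta^6}{n^2}\sum_{k-n<s\le k}\Delta_{s,n}^2 .$$
Every $Z_{s,n}$ in (3) is defined, because $s>k-n\ge n$.

### 3.3 The update

Record $k$ contributes two vectors to the update:
$$p_k=\Lambda(1-\delta)\Big(v_k+\sum_nb_{k,n}(v_k-v_{k-n})\Big),\qquad d_k=h\sum_n\frac{w_k-w_{k-n}}n .$$
The first is a penalty gradient together with its delayed differences. The second discourages movement at every lag.

> **Algorithm: Shallow-Probe Gradient Descent.** Start at $w=0$. In each stage:
>
> 1. Find the least $i\ge0$ such that level $i+1$ is clear at $w$.
> 2. If $i=0$, play $w$ and set $p=d=0$.
> 3. If $i\ge1$, pick a ledger at level $i$ that does not pass, and make its next record $k$. That is, play $y_k=(1-\delta_i)w$, run the probes, and compute $V_k$. Set $p=p_k$ and $d=d_k$.
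> 4. Let $A$ be the sum of the loss subgradients of this stage. Replace $w$ by the projection of $w-\eta(A+p+d)$ onto $\mathcal X$.

In step 3 a failing ledger exists by the minimality of $i$. If the horizon interrupts the last stage, the analysis completes that stage with fictitious rounds of zero loss. There are at most $T$ stages.

## 4 The Certificate Guarantee

For a ledger that ends with $K$ records, define
$$Q=\sum_{k=1}^K\sum_n\frac{\Delta_{k,n}^2}{n},\qquad \mathcal D=\sum_{k=1}^K\sum_nb_{k,n}D(y_k,y_{k-n}),\qquad R=\beta^6+\varepsilon K .$$
Here $Q$ measures movement and $\mathcal D$ bounds the bias of the probes. Both will cancel from the regret, leaving only $R$. We write $\sum_{\rm led}$ for a sum over all ledgers. By (1) and $T<2^{10}m\beta^{10}$,
$$\sum_{\rm led}R\le\Big(\frac{3L}\alpha+2^{10}\Big)m\beta^6,\qquad m\beta^6\le m^{2/5}T^{3/5}. \tag{4}$$
By the AM–GM inequality, we also have $\beta\sqrt K\le R/2$.

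Let $\bar Z_{k,n}$ be the mean of $Z_{k,n}$ given the past before its probe is drawn. Let $\bar p_k$ be $p_k$ with every $v_s$ replaced by $\nabla g(y_s)$. Let $P$ be the sum of $\theta_{k,n}\Delta_{k,n}$ over all probes actually played.

**Lemma 4 (Concentration).** With probability at least $1-\zeta$, the following hold for all ledgers and all their records $k$.

- (a) $\big|\sum_{k-\tau_k<s\le k}(o_s-g(y_s))\big|\le\sqrt{2L\tau_k}$.
- (b) For $n<\tau_k$: $\big|\sum_{k-n<s\le k}(Z_{s,n}-\bar Z_{s,n})\big|\le n\varepsilon L+\frac{\beta^6}n\sum_{k-n<s\le k}\Delta_{s,n}^2$.
- (c) For $0\le j<k$: $\big\|\sum_{j<s\le k}(\bar p_s-p_s)\big\|\le6\Lambda\beta L^{3/2}\sqrt{k-j}$.
- (d) $P\le L+\sum_{\rm led}(\beta^6Q+LR)$.

We call this event $\mathcal E$.

**Lemma 5 (Certificates).** On $\mathcal E$, in every ledger, the errors $e_k=V_k-g(y_k)$ are nonnegative and
$$\sum_{k=0}^Ke_k\le\mathcal D+2\beta^6Q+4L^2R .$$

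Both proofs are in Appendix A.

## 5 Master Inequality and the Upper Bound

The first lemma shows that the penalty pays for the shrinkage and for the bias $\mathcal D$. The second controls the noise in $p_k$. That noise reuses old readings, on which $w_k$ depends, so we bound its effect for all paths at once. The proofs are in Appendix B.

**Lemma 6 (Bregman extraction).** On $\mathcal E$, for every ledger and every $u\in\mathcal K$,
$$\sum_{k=1}^K\langle\bar p_k,w_k-u\rangle\ge L\delta K-3\Lambda\beta^6Q-5\Lambda L^2R .$$

**Lemma 7 (Reused noise).** On $\mathcal E$, for every ledger and every $u\in\mathcal X$,
$$\sum_{k=1}^K\langle\bar p_k-p_k,w_k-u\rangle\le\frac h8Q+21\Lambda L^2R .$$

**Lemma 8 (Master inequality).** On $\mathcal E$,
$$\mathrm{Reg}(T)\le8h+\Lambda\varepsilon T+L+8\Lambda L^3\sum_{\rm led}R .$$

*Proof.* Fix $u\in\mathcal K$. A stage that makes a record has at most $L$ rounds. The point $y_k$ is within $\delta$ of the iterate, and a probe is within $\theta_{k,n}\Delta_{k,n}$ of $y_k$. By convexity of the losses,
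$$\sum_t\big(f_t(x_t)-f_t(u)\big)\le\sum_{\rm stages}\langle A,w-u\rangle+\sum_{\rm led}L\delta K+P. \tag{5}$$

Next, $\|A+p\|\le3\Lambda L\beta$. Since $\sum_n1/n\le2$, Cauchy–Schwarz gives $\|d_k\|^2\le2h^2\sum_n\Delta_{k,n}^2/n$. The standard inequality for projected gradient steps yields
$$\sum_{\rm stages}\langle A+p+d,w-u\rangle\le\frac1{2\eta}+\eta\sum_{\rm stages}\big(\|A+p\|^2+\|d\|^2\big)\le8h+\Lambda\varepsilon T+\frac h8\sum_{\rm led}Q. \tag{6}$$

For the movement term, use
$$2\langle w_k-w_{k-n},w_k-u\rangle=\Delta_{k,n}^2+\|w_k-u\|^2-\|w_{k-n}-u\|^2 .$$
Summed over $k$, the last two terms telescope to at least $-n$. So in each ledger
$$\sum_k\langle d_k,w_k-u\rangle\ge\frac h2Q-\frac{hL}2. \tag{7}$$

Combine (5)–(7) with Lemma 4(d) and Lemmas 6 and 7. The terms $L\delta K$ cancel, and the regret against $u$ is at most
$$8h+\Lambda\varepsilon T+L+\sum_{\rm led}\Big[\Big(4\Lambda\beta^6-\frac h4\Big)Q+\frac{hL}2+27\Lambda L^2R\Big].$$
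As $L\ge4$, the coefficient of $Q$ is nonpositive. Finally $hL/2\le\Lambda L^3R/2$ and $27\Lambda L^2R\le7\Lambda L^3R$. ∎

We can now prove the two guarantees.

**Theorem 9 (Safety).** Under Assumptions 1 and 2, the run is safe on $\mathcal E$, and hence with probability at least $1-\zeta$.

*Proof.* Consider a stage with iterate $w$ in which level $i+1$ is clear. Then for every $c$,
$$g_c\big((1-\delta_{i+1})w\big)\le-\gamma_{i+1}.$$
For $i+1<I$, this follows from the passing condition, Lemma 5 and the Lipschitz property. For $i+1=I$, it follows from $g_c(0)\le-\alpha$ and (1).

The point $(1-\delta_i)w$ is within $\gamma_{i+1}$ of $(1-\delta_{i+1})w$, so it lies in $\mathcal K$. Thus the first play of every stage is feasible. Each probe is a convex combination of two such plays. ∎

**Theorem 10 (Regret).** Under the same assumptions and on the same event,
$$\mathrm{Reg}(T)=O\Big(\frac{m^{2/5}\,T^{3/5}}{\alpha^2}\log^5\frac{mT}{\alpha\zeta}\Big),$$
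where the hidden constant is absolute.

*Proof.* Substitute (4) and $\Lambda=2L/\alpha$ into Lemma 8, and use $\varepsilon T\le2^{10}m\beta^6$. ∎

## 6 The Lower Bound

**Theorem 11 (Lower bound).** There is an absolute $c_0>0$ such that, for all large $T$, there is a domain of dimension at most $T^2$ with the following property. Let $m=1$ and $\alpha=1/4$. If an algorithm is safe with probability at least $1/2$ on every instance over this domain, then on some instance
$$\mathbb E\,\mathrm{Reg}(T)\ge c_0\,\frac{T^{3/5}}{(\log T)^{1/10}} .$$
This holds even if the constraint has a $1$-Lipschitz gradient and the losses are linear and fixed in advance.

The proof is in Appendix C. Time is split into blocks, and each block rewards a new coordinate. Along that coordinate the constraint bends upward either near the far end or halfway. The slope at the far end is the same in both cases. To tell them apart, the learner must step back many times and lose reward. Otherwise it must keep a margin. The comparator avoids the bend by moving in a hidden direction, whose signal is too weak to learn within one block.

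**Corollary 12 (Minimax rate).** Fix $m\ge1$ and $\alpha\le1/4$. Among algorithms that are safe with probability at least $1-1/T$ on every instance, the minimax expected regret over all dimensions is $\tilde\Theta(T^{3/5})$.

*Proof.* For the upper bound, take $\zeta=1/T$ in Theorems 9 and 10, and note that $\mathrm{Reg}(T)\le T$ always. For the lower bound, add $m-1$ constraints equal to $-1$ to the instances of Theorem 11. ∎

## 7 Conclusion

For any fixed number of unknown convex constraints with noisy first-order feedback, the dimension-free regret of safe OCO is $T^{3/5}$ up to logarithmic factors. Noise therefore has a polynomial cost compared with exact feedback. We do not claim that the dependence on $m$ or $\alpha$ is optimal, and our two bounds do not match when $m$ grows polynomially with $T$. The lower bound uses a dimension that grows with $T$, so it does not exclude bounds of the form $\mathrm{poly}(d)\sqrt T$.

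## Appendix A. Missing proofs in Sections 3 and 4

### A.1 Proof of Lemma 3

On the segment, $g$ is Lipschitz and convex, and its derivative is given almost everywhere by any choice of subgradient. So the expectation equals
$$\frac{g(y)-g(y_\theta)}\theta,\qquad\text{where } y_\theta=y+\theta(y'-y).$$
Convexity gives $g(y_\theta)\le(1-\theta)g(y)+\theta g(y')$, which is the lower bound.

For the upper bound, let $\psi(x)=g(y')+\langle\nabla g(y'),x-y'\rangle$. Then $g(y)=\psi(y)+D(y,y')$ and $g(y_\theta)\ge\psi(y_\theta)$. Hence
$$\frac{g(y)-g(y_\theta)}\theta\le\psi(y)-\psi(y')+\frac{D(y,y')}\theta=g(y)-g(y')+\Big(\frac1\theta-1\Big)D(y,y').\qquad∎$$

### A.2 Proof of Lemma 4

Whether a stage makes record $s$ of a given ledger is known at the start of that stage, and so is $w_s$. For a fixed ledger and fixed record indices, the sums below are therefore martingales. Records that are never made count as zero.

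*(a)* Each $o_s$ lies in $[-1,1]$. By Azuma–Hoeffding, the failure probability is at most $2e^{-L}$.

*(b)* Write $Z=Z_{s,n}$, $\Delta=\Delta_{s,n}\le1$ and $\lambda=\beta^4/n$. We have $|Z|\le\Delta/q_n$ and, conditionally on the past, $\mathbb EZ^2\le\Delta^2/q_n$. We claim that
$$\mathbb E\,e^{\pm\lambda(Z-\bar Z)}\le e^{\lambda^2\Delta^2/q_n}.$$
If $q_n=1$, this follows from Hoeffding's lemma. If $q_n<1$, then $\lambda/q_n=\beta^2/\sqrt n<1$, so $|\lambda Z|\le1$. The claim then follows from $e^x\le1+x+x^2$ on $[-1,1]$.

Apply Markov's inequality to the two exponential supermartingales. Except with probability $2e^{-L}$, the sum in (b) has absolute value at most
$$\frac L\lambda+\frac\lambda{q_n}\sum_s\Delta_{s,n}^2 .$$
Since $n<\tau$ implies $q_n\ge\beta^{-2}$, this gives (b).

*(c)* We use Theorem 3.5 of Pinelis (1994): martingale differences in a Hilbert space with $\|X_s\|\le c_s$ satisfy
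$$\Pr\Big(\Big\|\sum_sX_s\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_sc_s^2}\Big).$$
The sum in (c) is a linear combination of the differences $\nabla g(y_s)-v_s$, which have norm at most $2$. Its coefficients are deterministic. By the triangle inequality, their Euclidean norm is at most
$$\Lambda\big(1+2(L-1)(\beta-1)\big)\sqrt{k-j}\le2\Lambda L\beta\sqrt{k-j}.$$
As $4\sqrt2\le6$, the failure probability is at most $2e^{-L}$.

*(d)* For $Y\in[0,1]$ we have $\mathbb Ee^Y\le e^{2\mathbb EY}$. So, except with probability $e^{-L}$,
$$P\le L+\sum_{\rm led}\ \sum_{n<\tau}\ \sum_{n<k\le K}2q_n\theta_{k,n}\Delta_{k,n}.$$
From $q_n\le\beta^2/\sqrt n$ we get
$$2q_n\theta_{k,n}\Delta_{k,n}\le\beta^6\frac{\Delta_{k,n}^2}n+\frac{\theta_{k,n}^2}{\beta^2}.$$
Moreover,
$$\sum_{n<k\le K}\theta_{k,n}^2\le\frac K{\beta^2}+\sum_{j\ge1}\Big(1+\frac j{nL}\Big)^{-2}\le\frac K{\beta^2}+nL .$$
The lags below $\tau$ sum to less than $\beta^8$. Each ledger therefore contributes at most $\beta^6Q+L\varepsilon K+L\beta^6=\beta^6Q+LR$.

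*Union bound.* By (1) there are at most $3mT/\alpha$ ledgers. Each has at most $3T^2$ events of types (a)–(c). The total failure probability is at most $19mT^3e^{-L}/\alpha\le\zeta$. ∎

### A.3 Proof of Lemma 5

We have $0\le e_0\le2$. For $k\ge1$, apply (2) to $r_s=g(y_s)$ with $N=\tau_k$, and subtract the result from (3). Lemma 3 gives
$$0\le\bar Z_{s,n}-\big(g(y_s)-g(y_{s-n})\big)\le b_{s,n}D(y_s,y_{s-n}).$$
By Lemma 4(a) and (b), the noise in (3) has absolute value at most $W_k$. Hence
$$0\le e_k\le2W_k+\sum_{n<\tau_k}\frac1{2n}\sum_{k-n<s\le k}b_{s,n}D(y_s,y_{s-n}).$$

Each pair $(s,n)$ occurs for at most $n$ values of $k$. So the double sums add up to at most $\mathcal D$, and the last terms of the $W_k$ add up to at most $\beta^6Q$. Also $\sqrt{2L/\tau_k}\le2\sqrt{L/k}+2\varepsilon\sqrt L$. Therefore
$$\sum_{k=0}^Ke_k\le\mathcal D+2\beta^6Q+2+8\sqrt{LK}+\big(4\sqrt L+2L^2\big)\varepsilon K .$$
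The last three terms are at most $4L^2R$, because $\sqrt K\le R/2$, $\varepsilon K\le R$, $R\ge1$ and $L\ge4$. ∎

## Appendix B. Missing proofs in Section 5

### B.1 Proof of Lemma 6

Let $u'=(1-\delta)u$ and $\sigma_k=\nabla g(y_k)$. Then $(1-\delta)(w_k-u)=y_k-u'$. By convexity, $g(u')\le-\alpha\delta$.

***Step 1: the delayed differences produce $\mathcal D$.*** Expanding the definition of $D$ gives
$$\langle\sigma_k,y_k-u'\rangle=g(y_k)-g(u')+D(u',y_k),$$
$$\langle\sigma_k-\sigma_{k-n},y_k-u'\rangle=D(y_k,y_{k-n})+D(u',y_k)-D(u',y_{k-n}).$$
The second line is the three-point identity of Chen and Teboulle (1993).

Add these with the weights that define $\bar p_k/\Lambda$, and sum over $k$. Since $b_{k+n,n}-b_{k,n}\le1/L$, the total coefficient of $D(u',y_k)$ is at least
$$1+\sum_n(b_{k,n}-b_{k+n,n})\ge0 .$$
We may drop these nonnegative terms, which leaves
$$\frac1\Lambda\sum_k\langle\bar p_k,w_k-u\rangle\ge\sum_k\big(g(y_k)+\alpha\delta\big)+\mathcal D. \tag{8}$$

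***Step 2: a recorded point is near the boundary, up to the certificate error.*** Record $k$ was made because the ledger did not pass, so $V_{k-1}+\Delta_{k,1}>-\gamma_i$. By the Lipschitz property,
$$g(y_k)\ge V_{k-1}-e_{k-1}-\Delta_{k,1}\ge-\gamma_i-e_{k-1}-2\Delta_{k,1}.$$
Using (1) and $2\Delta_{k,1}\le\beta^6\Delta_{k,1}^2+\varepsilon$, we obtain
$$g(y_k)+\alpha\delta\ge\frac{\alpha\delta}2-2\varepsilon-e_{k-1}-\beta^6\Delta_{k,1}^2 .$$

***Step 3: the bias cancels.*** Insert this into (8) and apply Lemma 5. The two copies of $\mathcal D$ cancel, so the right side of (8) is at least
$$\frac{\alpha\delta K}2-3\beta^6Q-5L^2R.$$
Multiplying by $\Lambda=2L/\alpha$ finishes the proof. ∎

### B.2 Proof of Lemma 7

Let $\nu_k=\bar p_k-p_k$ for $1\le k\le K$, and $\nu_k=0$ for $k>K$. Let $C=6\Lambda\beta L^{3/2}$. Apply (2) to the sequence $(w_s)$, with $N$ the least power of two that is at least $T$. Since $w_s=0$ for $s\le0$, exchanging the sums gives
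$$\sum_k\langle\nu_k,w_k\rangle=\frac1N\sum_{s=1}^K\Big\langle\sum_{s\le k<s+N}\nu_k,\ w_s\Big\rangle+\sum_n\frac1{2n}\sum_{s=1}^K\Big\langle\sum_{s\le k<s+n}\nu_k,\ w_s-w_{s-n}\Big\rangle .$$

By Lemma 4(c), the first term on the right is at most $C\sqrt K$, and so is $-\sum_k\langle\nu_k,u\rangle$. The second term is at most
$$\sum_n\sum_{s=1}^K\frac{C\Delta_{s,n}}{2\sqrt n}\le\frac h8Q+\frac{LC^2K}{2h}=\frac h8Q+18\Lambda L^2\varepsilon K .$$
Finally, $2C\sqrt K\le6\Lambda L^{3/2}R\le3\Lambda L^2R$. ∎

## Appendix C. Proof of Theorem 11

The notation of this appendix is independent of Sections 3–5. Set
$$r=\lceil8\ln T\rceil,\qquad M=\lfloor(T/r)^{1/5}\rfloor,\qquad \ell=\lfloor T/M\rfloor,\qquad N=10TM,$$
$$\rho=\frac1{3\sqrt M},\qquad s=\frac1{100\rho\sqrt\ell},\qquad \vartheta=\frac\rho{\sqrt r},\qquad \omega=\frac{\vartheta\rho}4 .$$
Then $\ell\ge M^4r$. We take $T$ large, so that $M\ge5$ and $\vartheta\le1/4$.

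***Step 1: the instances.*** A point has coordinates $x=(y,(z_B,w_B)_{B\le M})$, where

- $y\in[0,1/2]$;
- $z_B\in\mathbb R_{\ge0}^N$ has coordinate sum at most $\rho$;
- $w_B\in\mathbb R^r$ has norm at most $\rho$.

The squared diameter is at most $1/4+6M\rho^2<1$. The dimension is at most $T^2$ for large $T$.

Independently for each $B$, draw $j_B$ uniformly from $\{1,\dots,N\}$ and $\xi_B$ uniformly from $\{\pm r^{-1/2}\}^r$. Write $\bar z_B$ for coordinate $j_B$ of $z_B$. The first $M\ell$ rounds form $M$ blocks of length $\ell$. In block $B$ the loss is $(y-\bar z_B)/2$. Any remaining rounds have zero loss.

Let $H$ be the smoothed hinge with $H(0)=0$ and $H'(a)=\min\{1,\max\{a,0\}/\omega\}$. Define
$$\varphi_B=sH\big(\bar z_B-(1-\vartheta)\rho-\vartheta\langle\xi_B,w_B\rangle\big),\qquad \tilde\varphi_B=sH(\bar z_B-\rho/2).$$
The *main constraint* and the *alternative for block $B$* are
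$$g=\sum_{A\le M}\varphi_A-\frac y2,\qquad g^B=\sum_{A<B}\varphi_A+\tilde\varphi_B-\frac y2 .$$
These functions are convex and separable over blocks. Their gradients are Lipschitz with constant at most $2s/\omega\le2.16/\sqrt M<1$. They equal $-1/4$ at the point with $y=1/2$ and all other coordinates zero. After a translation, this point is the safe start.

Call $B$ *open* at $x$ if $\bar z_B>\rho/2$. If $B$ is not open, then $\varphi_B$, $\tilde\varphi_B$ and their gradients vanish.

For any constraint of this form, readings are generated as follows. The value reading lies in $\{\pm1\}$. The gradient reading is exact, except in the last open block that appears in the constraint. In that block, the $\bar z$ coordinate lies in $\{\pm1/4\}$ and each $w$ coordinate lies in $\{\pm1/(4\sqrt r)\}$. These two-valued variables are independent and have the correct means.

Each mean is at most half the magnitude of its variable, because $Ms\rho\le1/4$ and $s\le1/8$. The gradient reading has squared norm at most $1/4+1/8+2Ms^2<1$. So Assumption 1 holds.

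The point with $y=0$, and with $\bar z_B=\rho$ and $w_B=\rho\xi_B$ for all $B$, satisfies $g=0$. Against it, a round in block $B$ has regret
$$(y+\rho-\bar z_B)/2\ge0 .$$

***Step 2: an event that forces regret.*** Fix $B$ and let $\kappa=\lceil\rho^2\ell\rceil\le\ell/2$. A round of block $B$ is a *retreat* if $\bar z_B\le\rho-\omega$. Let $E_B$ be the event that block $B$ has at least $\kappa$ retreats, or that all its plays satisfy $y\ge2\tilde\varphi_B$.

With at least $\kappa$ retreats, the block has regret at least
$$\frac{\kappa\omega}2\ge\frac{\ell}{648M^2\sqrt r}\ge\frac{\sqrt\ell}{648}.$$
With fewer, at least $\ell/2$ rounds are not retreats. In each of them $\tilde\varphi_B\ge s\rho/4$, so on $E_B$ we have $y\ge s\rho/2$. The block then has regret at least $\ell s\rho/8=\sqrt\ell/800$.

Thus $E_B$ forces regret at least $\sqrt\ell/800$ in block $B$. Under the constraint $g^B$, a safe run implies $E_B$, so there $E_B$ has probability at least $1/2$. It remains to transfer this to $g$.

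***Step 3: future blocks stay hidden.*** Consider two auxiliary experiments that end with block $B$. Before block $B$, both use readings of $\sum_{A<B}\varphi_A-y/2$. During block $B$, experiment $\mathbb P_0$ adds $\varphi_B$ to this function, and experiment $\mathbb P_1$ adds $\tilde\varphi_B$.

Couple $\mathbb P_0$ with the run under $g$, and $\mathbb P_1$ with the run under $g^B$. Each pair agrees until a play opens a block $A$ that the auxiliary experiment omits in that round. In the auxiliary experiment, that play is independent of $j_A$. At most one coordinate of $z_A$ can exceed $\rho/2$. So each coupling fails with probability at most $TM/N=1/10$.

***Step 4: the two experiments are close.*** Stop both experiments at the $\kappa$-th retreat of block $B$, if it occurs. The hidden variables and the stopped transcript determine $E_B$. We bound the relative entropy of their joint law under $\mathbb P_1$ with respect to that under $\mathbb P_0$.

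Two laws on $\{\pm a\}$ with means $\mu,\mu'\in[-a/2,a/2]$ have relative entropy at most $2(\mu-\mu')^2/a^2$. The readings differ only in rounds of block $B$ in which $B$ is open. In such a round:

- The mean values differ by at most $s\rho$. This contributes at most $2s^2\rho^2$.
- Each of the $r$ mean derivatives in $w_B$ differs by at most $s\vartheta/\sqrt r$. Together they contribute at most $32rs^2\vartheta^2=32s^2\rho^2$.
- The mean derivatives in $\bar z_B$ both equal $s$, unless the round is a retreat or $\langle\xi_B,w_B\rangle>\rho/2$. In those cases they contribute at most $32s^2$.

Under $\mathbb P_1$ the plays are independent of $\xi_B$. By Hoeffding's inequality, $\langle\xi_B,w_B\rangle>\rho/2$ has probability at most $e^{-r/8}\le1/T$ in each round. Since $\rho^2\ell\ge1$, the chain rule bounds the relative entropy by
$$34\ell s^2\rho^2+32s^2(\kappa+1)\le130\,\ell s^2\rho^2=0.013 .$$
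By Pinsker's inequality, the total variation distance is less than $1/10$.

***Step 5: summing over blocks.*** By Steps 2–4, under the main constraint each $E_B$ has probability at least $1/2-3/10=1/5$. Every round has nonnegative regret against the comparator of Step 1. Averaging over the hidden variables,
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{M\sqrt\ell}{4000}=\Omega\Big(\frac{T^{3/5}}{r^{1/10}}\Big).$$
Some fixed choice of $(j_B,\xi_B)_{B\le M}$ attains at least this average. ∎
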